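\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption}{A1}
\numberwithin{equation}{section}
\allowdisplaybreaks
\setlist{nolistsep}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Proper Solutions of Poisson's Equation for Stochastically Monotone Markov Chains on Ordered Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
When a Markov chain is stochastically monotone and its reward is non-decreasing, one expects Poisson's equation to have a non-decreasing solution. Glynn and Infanger proved this in one dimension under regeneration or contraction hypotheses. We consider monotone chains on partially ordered Polish spaces that have an ergodic stationary distribution $\pi$, with non-decreasing $\pi$-integrable rewards. Call a solution $g$ \emph{proper} if $\pi(P|g|-|g|)=0$, as happens when $g$ is integrable or bounded on one side. We show that every proper solution is non-decreasing on a set of full measure. We then show that proper solutions exist for all such rewards if and only if the chain has no bottlenecks among upper sets. This condition holds automatically on the real line, on countable spaces, and in $\R^d$ when $\pi$ is not singular. It can fail for a contractive chain on the unit square.
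\end{abstract}

\section{Introduction}

In a queue, a reservoir, or a network of either, extra initial load typically makes every later state stochastically larger. To formalize this, let $X=(X_n:n\ge0)$ be a Markov chain with transition kernel $P$, whose state space $S$ is a Borel subset of a Polish space carrying a closed partial order $\le$. Subsets of $\R^d$ are always given the coordinatewise order. We write $P_x$ and $E_x$ for probability and expectation when $X_0=x$, and $P_\mu$ and $E_\mu$ when $X_0$ has law $\mu$. The chain is \emph{stochastically monotone} if $Ph$ is non-decreasing for every bounded non-decreasing Borel function $h$. One example is the storage recursion
\[
X_{n+1}=\kappa(X_n)+Z_{n+1},
\]
with $\kappa$ non-decreasing and the inputs $Z_n$ independent and identically distributed. Such a chain may be neither Harris recurrent nor contractive.

Let $\pi$ be an \emph{ergodic} stationary distribution, meaning that $X$ is an ergodic stationary sequence under $P_\pi$. A unique stationary distribution is always ergodic. Given a non-decreasing $\pi$-integrable reward $r:S\to\R$, put $r_c=r-\pi r$. \emph{Poisson's equation} is
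\begin{equation}\label{poisson}
(I-P)g=r_c .
\end{equation}
Its solution is the relative value function for the long-run average reward. Subject to integrability, it makes
\begin{equation}\label{mart}
g(X_n)+\sum_{j=0}^{n-1}r_c(X_j)
\end{equation}
a martingale, which is the usual starting point for studying cumulative rewards.

\citet{GI} showed that \eqref{poisson} has a non-decreasing solution when $S\subseteq\R$ and $\sum_jE_xr_c(X_j)$ converges absolutely. Their theorems treat three classes of monotone chains: irreducible positive recurrent chains on $\mathbb Z_+$; chains on $\R_+$ with a one-step minorization on an interval $[0,b]$ and two drift conditions; and mean-square contractive chains on $\R_+$ with Lipschitz rewards.

The other existence results known to us also rest on regeneration, splitting, or contraction. For Harris chains, see \citet{Neveu}, \citet{GM}, \citet{GLL}, and Lemma 2.2 of \citet{BRZ}. For monotone chains that satisfy the splitting condition of \citet{DF} uniformly over the state space, see \citet{BL} and \citet{MS}. For Wasserstein contractive chains, see \citet{Hof}. \citet{KS26} characterize a different property of monotone chains, the global stability of the stationary distribution.

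This paper determines what is needed in place of these hypotheses. Since \eqref{poisson} can have decreasing solutions even when $r=0$, a side condition is unavoidable. We use $\pi(P|g|-|g|)=0$, and call such solutions \emph{proper}. In the setting above, we prove the following.
\begin{enumerate}[label=\roman*)]
\item A proper solution is unique up to a constant and a null set. It has a version that is non-decreasing on an absorbing set $D$ of full measure, and \eqref{mart} is a martingale from every $x\in D$ (Theorem \ref{t:mono}).
\item Proper solutions exist for all non-decreasing integrable rewards if and only if upper sets satisfy the conductance condition A1 below (Theorem \ref{t:exist}).
\item A1 holds whenever two independent draws from $\pi$ are comparable with positive probability. It also holds under any minorization or splitting on a set of positive measure (Theorem \ref{t:auto}).
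\end{enumerate}
Thus, on the real line, ergodicity of $\pi$ and integrability of $r$ already yield a non-decreasing solution at every state that has stationary mass on both sides. Theorem \ref{t:line} identifies the other states to which it extends. Under the hypotheses of the theorems of Glynn and Infanger it extends to all states and agrees with their solution. In two dimensions, by contrast, a contractive monotone chain can have a continuous non-decreasing reward with no non-decreasing solution on $S$ (Proposition \ref{p:square}).

The proofs replace regeneration by an energy inequality and a nonlinear approximation of \eqref{poisson} that preserves monotonicity. All results are stated and proved in Section \ref{sec2}.

\section{The Monotonicity and Existence Results}\label{sec2}

Throughout, $X$ is stochastically monotone and $\pi$ is an ergodic stationary distribution. A \emph{reward} is a non-decreasing $\pi$-integrable function $r:S\to\R$. Sets and functions are Borel. The terms ``a.e.'' and ``in probability'', and the norm $\|\cdot\|_1$, refer to $\pi$. We write $\pi(h;A)=\int_Ah\,d\pi$ and $T_K(t)=(t\wedge K)\vee(-K)$. A set $A$ is \emph{absorbing} if $P(x,A)=1$ for all $x\in A$. A \emph{solution on} such a set is a function $g:A\to\R$ for which $P|g|<\infty$ and \eqref{poisson} hold at every point of $A$.

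We use Strassen's theorem in the following form \citep[Theorem 1]{KKO}. If $x\le y$ and $n\ge0$, there are random variables
\begin{equation}\label{couple}
Z\le Z'\quad\text{with laws } P^n(x,\cdot)\text{ and }P^n(y,\cdot).
\end{equation}

For a reward $r$, let $S_r=\{x:P^n|r|(x)<\infty\text{ for all }n\ge0\}$. This set is absorbing and $\pi(S_r)=1$. On $S_r$ put $s_n=\sum_{j<n}P^jr_c$, and for $x\le y$ in $S_r$ put
\[
\Delta(x,y)=\sum_{j=0}^\infty\big[E_yr(X_j)-E_xr(X_j)\big]\in[0,\infty].
\]
The summands are non-negative by \eqref{couple}. We start with a simple necessary condition.

\begin{proposition}\label{p:lower}
If $g$ is a non-decreasing solution on an absorbing set $A\subseteq S_r$, then $\Delta(x,y)\le g(y)-g(x)$ for all $x\le y$ in $A$.
\end{proposition}

\begin{proof}
On $A$ we have $g-s_0=g$ and $g-s_{n+1}=P(g-s_n)$. By \eqref{couple} and induction, $g-s_n$ is non-decreasing on $A$. Hence $s_n(y)-s_n(x)\le g(y)-g(x)$, and we let $n\to\infty$.
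\end{proof}

Not every solution is non-decreasing. Consider the birth-death chain on $\mathbb Z$ in which each step away from $0$ has probability $1/6$, each step towards $0$ has probability $1/3$, and the chain otherwise stays put. It is stochastically monotone, with $\pi(x)\propto2^{-|x|}$. The strictly decreasing function $g(x)=-\operatorname{sgn}(x)(2^{|x|}-1)$ solves \eqref{poisson} for $r=0$, and \eqref{mart} is even a martingale.

To exclude this behavior, let $f\in L^1(\pi)$ satisfy $\pi f=0$. We call an a.e.\ finite function $g$ a \emph{proper solution for $f$} if $P|g|<\infty$ and $(I-P)g=f$ a.e., and
\begin{equation}\label{proper}
\pi(P|g|-|g|)=0 .
\end{equation}
The integral is well defined, because
\begin{equation}\label{kato}
P|g|-|g|\ge|Pg|-|g|\ge-|(I-P)g| .
\end{equation}
Since $|g|=g+2g^-=2g^+-g$, every solution with $\pi g^-<\infty$ or $\pi g^+<\infty$ is proper. In particular, if $S$ has a least element, every non-decreasing solution on $S$ is proper.

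Let $L^0$ be the space of a.e.\ finite functions under convergence in probability. Let $\G$ be the closure in $L^0\times L^1(\pi)$ of the linear space $\{(h,(I-P)h):h\in L^1(\pi)\}$. For bounded $v$, put
\[
\En(v)=\tfrac12E_\pi\big(v(X_1)-v(X_0)\big)^2 .
\]
The next result adapts the truncation method for elliptic equations with $L^1$ data; see \citet{Ben} and, for Dirichlet forms, \citet{KR}. Limits of approximate solutions in $L^0\times L^1(\pi)$ are also used, for irreducible chains, by \citet{BRZ}.

\begin{proposition}\label{p:proper}
Let $f\in L^1(\pi)$ with $\pi f=0$.
\begin{enumerate}[label=\alph*)]
\item Suppose that $h_k\in L^1(\pi)$, $h_k\to g$ in $L^0$, and $\|(I-P)h_k-f\|_1\to0$. After passing to a subsequence, $h_k\to g$ a.e., and $w=\sup_k|h_k|$ satisfies $P^nw<\infty$ a.e.\ for all $n\ge0$.
\item A function $g$ is a proper solution for $f$ if and only if $(g,f)\in\G$. In that case, for $K>0$,
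\begin{equation}\label{trunc}
\|(I-P)T_K(g)-f\|_1\le2\pi(|f|;|g|>K).
\end{equation}
\item If $(g,f)\in\G$ and $\psi:\R\to\R$ is bounded, non-decreasing and $1$-Lipschitz, then
\begin{equation}\label{energy}
\En(\psi(g))\le\pi(f\psi(g)).
\end{equation}
\item Two proper solutions for $f$ differ a.e.\ by a constant.
\end{enumerate}
\end{proposition}

\begin{proof}
a) For $d\in L^1(\pi)$, the function $(P-I)|d|$ has mean zero, and by \eqref{kato} it is at least $-|(I-P)d|$. Its norm is therefore at most $2\|(I-P)d\|_1$. Since $P$ contracts $L^1(\pi)$,
\[
\big\|(P^n-I)|d|\big\|_1\le2n\|(I-P)d\|_1 .
\]
Choose the subsequence so that $d_k=h_{k+1}-h_k$ satisfies $\sum_k|d_k|<\infty$ a.e.\ and $\sum_k\|(I-P)d_k\|_1<\infty$. Then
\[
P^nw\le P^n|h_1|+\sum_k|d_k|+\sum_k\big|(P^n-I)|d_k|\big|<\infty\quad\text{a.e.}
\]

b) First let $g$ be any function with $P|g|<\infty$ and $(I-P)g=f$ a.e., and put $\delta=\pi(P|g|-|g|)$. Define
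\[
A=(P-I)(g-K)^+,\qquad B=(P-I)(-g-K)^+ .
\]
Jensen's inequality gives $A\ge(Pg-K)^+-(g-K)^+\ge-|f|\one_{\{g>K\}}$. Likewise $B\ge-|f|\one_{\{g<-K\}}$. Because $|g|-(g-K)^+-(-g-K)^+$ is bounded, $\pi A+\pi B=\delta$. Letting $K\to\infty$ shows that $\delta\ge0$. Also, $(I-P)T_K(g)-f=A-B$, and
\[
\|A\|_1+\|B\|_1=\delta+2\pi A^-+2\pi B^-\le\delta+2\pi(|f|;|g|>K).
\]
If $g$ is proper, this proves \eqref{trunc}, and letting $K\to\infty$ gives $(g,f)\in\G$.

Conversely, let $(g,f)\in\G$ and take $h_k$ as in a). By dominated convergence, $P|h_k|\to P|g|<\infty$ and $Ph_k\to Pg$ a.e. Hence $(I-P)g=f$ a.e. Fatou's lemma, applied to the non-negative functions $P|h_k|-|h_k|+|(I-P)h_k|$, gives $\delta+\|f\|_1\le\|f\|_1$. So $\delta=0$.

c) Let $\Psi'=\psi$. Since $0\le\psi'\le1$ Lebesgue-a.e., for all real $a$ and $b$ we have
\[
\Psi(b)-\Psi(a)-\psi(a)(b-a)=\int_a^b(\psi(t)-\psi(a))\,dt\ge\tfrac12(\psi(b)-\psi(a))^2 .
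\]
If $g\in L^1(\pi)$, put $a=g(X_0)$ and $b=g(X_1)$ and apply $E_\pi$. The terms in $\Psi$ cancel by stationarity, and \eqref{energy} follows. Both sides of \eqref{energy} are continuous on $L^0\times L^1(\pi)$, so the inequality holds on $\G$.

d) The difference $h$ satisfies $(h,0)\in\G$, so $\En(\tanh h)=0$. Thus $h(X_1)=h(X_0)$ $P_\pi$-a.s., and $h$ is a.e.\ constant by ergodicity.
\end{proof}

We need one more consequence of ergodicity. If $b$ is a bounded function with $\pi b=0$, then
\begin{equation}\label{weak}
|v_k|\le1\ \text{ and }\ \En(v_k)\to0\quad\text{imply}\quad\pi(bv_k)\to0 .
\end{equation}
Indeed, average the identities $\pi(bv_k)=E_\pi b(X_j)v_k(X_j)$ over $j<n$, and replace $v_k(X_j)$ by $v_k(X_0)$. This gives
\[
|\pi(bv_k)|\le E_\pi\Big|\frac1n\sum_{j<n}b(X_j)\Big|+n\sup|b|\,(2\En(v_k))^{1/2}.
\]
Now let $k\to\infty$ and then $n\to\infty$.

We can now prove monotonicity with no assumption beyond ergodicity.

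\begin{theorem}\label{t:mono}
Let $X$ be stochastically monotone with ergodic stationary distribution $\pi$, and let $r$ be a reward for which \eqref{poisson} has a proper solution. Then there are an absorbing set $D\subseteq S_r$ with $\pi(D)=1$, and a version $g$ of that solution, with the following properties.
\begin{enumerate}[label=\alph*)]
\item $g$ is a solution on $D$, and \eqref{mart} is a $P_x$-martingale for each $x\in D$.
\item $g$ is non-decreasing on $D$, and $g(y)-g(x)=\Delta(x,y)$ for all $x\le y$ in $D$.
\item If $x\le y$ lie in $S_r$, $\Delta(x,y)<\infty$, and one of $x,y$ lies in $D$, then so does the other.
\item $D$ contains every $x$ for which $\pi\{z:z\le x\}>0$ and $\pi\{z:z\ge x\}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g$ be the proper solution. After adding a constant, we may assume that $\pi(\tanh g)=0$. We approximate \eqref{poisson} by an equation with a monotone absorption term, a device familiar from \citet{BS}. The term is chosen to be bounded, because $g$ need not be integrable.

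\emph{Step 1: the approximation.} For $k\ge1$, choose $K_k\ge k$ so that $\pi(|r_c|;|g|>K_k)\le k^{-2}$. Let $\theta_k(t)=t+k^{-1}\tanh t$ and $\Gamma_k=T_{K_k}\circ\theta_k^{-1}$. Both $\Gamma_k(t)$ and $\Xi_k(t)=t-\Gamma_k(t)$ are continuous and non-decreasing. Define functions on $S$ by
\[
u^{(0)}=-K_k,\qquad u^{(n+1)}=\Gamma_k\big(r_c+Pu^{(n)}\big).
\]
By induction, $u^{(n)}(x)$ is non-decreasing in both $x$ and $n$. Its limit $u_k$ is therefore non-decreasing, with $|u_k|\le K_k$ and $u_k=\Gamma_k(r_c+Pu_k)$. On $S_r$,
\[
s_{n+1}-u^{(n+1)}=P\big(s_n-u^{(n)}\big)+\Xi_k\big(r_c+Pu^{(n)}\big).
\]
By \eqref{couple} and induction, $s_n-u^{(n)}$ is non-decreasing on $S_r$. Letting $n\to\infty$ gives
\begin{equation}\label{lip}
0\le u_k(y)-u_k(x)\le\Delta(x,y)\qquad\text{for }x\le y\text{ in }S_r .
\end{equation}

Put $\eta_k=r_c+Pu_k-\theta_k(u_k)$ and $\gamma_k=k^{-1}\tanh u_k+\eta_k$, so that
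\begin{equation}\label{approx}
(I-P)u_k=r_c-\gamma_k\quad\text{on }S .
\end{equation}
The fixed point equation and the bound $|Pu_k|\le K_k$ show that $\eta_k=0$ where $|u_k|<K_k$, that $0\le\eta_k\le|r_c|$ where $u_k=K_k$, and that $-|r_c|\le\eta_k\le0$ where $u_k=-K_k$. In particular,
\begin{equation}\label{gamma}
|\gamma_k|\le k^{-1}+|r_c|\one_{\{|u_k|=K_k\}} .
\end{equation}

\emph{Step 2: convergence to $g$.} Let $v_k=\tanh(u_k-g)$. On $\{|g|\le K_k\}$ we have $\eta_kv_k\ge0$. Since $(u_k-g,-\gamma_k)\in\G$, inequality \eqref{energy} yields
\[
\En(v_k)+k^{-1}\pi(v_k\tanh u_k)\le-\pi(\eta_kv_k)\le k^{-2}.
\]
Hence $\En(v_k)\le k^{-1}+k^{-2}$ and $\pi(v_k\tanh u_k)\le k^{-1}$. By \eqref{weak}, $\pi(v_k\tanh g)\to0$. Consequently,
\[
\limsup_{k\to\infty}\pi\big[(\tanh u_k-\tanh g)\tanh(u_k-g)\big]\le0 .
\]
The integrand is non-negative. On $\{|g|\le M,\ |u_k-g|\ge\epsilon\}$ it exceeds a positive constant that depends only on $M$ and $\epsilon$. So $u_k\to g$ in probability. It follows that $\pi\{|u_k|=K_k\}\to0$, and \eqref{gamma} gives $\|\gamma_k\|_1\to0$.

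\emph{Step 3: the set $D$.} Restrict $k$ to a subsequence supplied by Proposition \ref{p:proper}a), and let $w=\sup_k|u_k|$. Let $C$ be the set on which $u_k$ has a finite limit, and redefine $g$ on $C$ to be this limit. Put
\[
D=\{x\in S_r:\ P^nw(x)<\infty\text{ and }P^n(x,C)=1\text{ for all }n\ge0\}.
\]
Then $D$ is absorbing and $\pi(D)=1$. By \eqref{gamma}, $\gamma_k\to0$ wherever $w<\infty$. Dominated convergence in \eqref{approx} now shows that $g$ is a solution on $D$. Since $|g|\le w$ on $D$, \eqref{mart} is $P_x$-integrable for $x\in D$, and a) follows. By \eqref{lip}, $0\le g(y)-g(x)\le\Delta(x,y)$ for $x\le y$ in $D$. Proposition \ref{p:lower} gives the reverse inequality, which proves b).

For c), suppose that $x\in D$; the other case is symmetric. Fix $n$ and take $Z\le Z'$ as in \eqref{couple}. Almost surely $Z\in D$ and $Z'\in S_r$, and
\begin{equation}\label{tail}
E\Delta(Z,Z')=\sum_{j\ge n}\big[P^jr(y)-P^jr(x)\big]<\infty .
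\end{equation}
By \eqref{lip}, $w(Z')\le w(Z)+\Delta(Z,Z')$. So $P^nw(y)<\infty$ for every $n$. By \eqref{gamma} and dominated convergence, $P^j\gamma_k\to0$ at both $x$ and $y$, for every $j$. Iterating \eqref{approx} gives
\[
u_k=s_m-\sum_{j<m}P^j\gamma_k+P^mu_k\quad\text{on }S_r .
\]
Since $P^mu_k$ is non-decreasing, $\liminf_k[u_k(y)-u_k(x)]\ge s_m(y)-s_m(x)$ for every $m$. Together with \eqref{lip}, this shows that $u_k(y)-u_k(x)\to\Delta(x,y)$. Hence $y\in C$. By \eqref{tail}, the pair $(Z,Z')$ almost surely satisfies the hypotheses placed on $(x,y)$, so the same argument gives $Z'\in C$ a.s. Thus $P^n(y,C)=1$ for all $n$, and $y\in D$.

For d), there are $a,b\in D$ with $a\le x\le b$. Then $P^n|r|(x)\le P^nr^-(a)+P^nr^+(b)<\infty$, so $x\in S_r$. Also $\Delta(a,x)\le\Delta(a,b)<\infty$, and c) applies.
\end{proof}

We turn to existence. Call $U\subseteq S$ an \emph{upper set} if $\one_U$ is non-decreasing. The stationary flow out of $U$ is
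\[
q(U)=P_\pi(X_0\in U,\,X_1\notin U)=P_\pi(X_0\notin U,\,X_1\in U)=\En(\one_U).
\]
For $0<\epsilon\le1/2$, and with the convention $\inf\emptyset=\infty$, let
\[
\Phi(\epsilon)=\inf\{q(U):\ U\text{ is an upper set and }\epsilon\le\pi(U)\le1-\epsilon\}.
\]

\begin{assumption}
$\Phi(\epsilon)>0$ for every $\epsilon\in(0,1/2]$.
\end{assumption}

With all sets in place of upper sets, A1 is positivity of the weak conductance of \citet{ALPW}, and it parallels the notion of strong ergodicity for group actions \citep{Schmidt}. The restriction to upper sets matters: on the line, only half-lines are tested. The estimate \eqref{cheeger} below uses the level-set argument behind Cheeger's inequality, as in \citet{LS}.

\begin{theorem}\label{t:exist}
Let $X$ be stochastically monotone with ergodic stationary distribution $\pi$. The following are equivalent:
\begin{enumerate}[label=\roman*)]
\item A1 holds;
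\item \eqref{poisson} has a proper solution for every reward $r$;
\item \eqref{poisson} has a proper solution for every bounded reward $r$.
\end{enumerate}
If $S\subseteq\R^d$, then iii) may be restricted to bounded continuous rewards. Under A1, the solution has all the properties in Theorem \ref{t:mono}, and
\begin{equation}\label{bound}
0\le g(y)-g(x)\le\frac{\pi|r_c|}{4\Phi(\epsilon)^2}
\end{equation}
whenever $x\le y$, $\pi\{z:z\le x\}\ge\epsilon$ and $\pi\{z:z\ge y\}\ge\epsilon$.
\end{theorem}

\begin{proof}
The quotient of $L^0$ by the constants is a complete metric vector space. Its metric is given by $\rho(h)=\inf_{c\in\R}\pi(|h-c|\wedge1)$.

Assume A1. Let $(h,f)\in\G$, where $h$ is an a.e.\ limit of non-decreasing functions on $S$. Their pointwise limit superior is non-decreasing, so each set $\{h>t\}$ agrees a.e.\ with an upper set. We claim that if $\pi\{h\le a\}\ge\epsilon$ and $\pi\{h\ge b\}\ge\epsilon$, then
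\begin{equation}\label{cheeger}
b-a\le\frac{\|f\|_1}{4\Phi(\epsilon)^2}.
\end{equation}
We may suppose that $a<b$. Let $\psi(t)=((t\vee a)\wedge b)-(a+b)/2$. For $a<t<b$ we have $\epsilon\le\pi\{h>t\}\le1-\epsilon$, and so
\[
E_\pi\big|\psi(h(X_1))-\psi(h(X_0))\big|=2\int_a^bq(\{h>t\})\,dt\ge2(b-a)\Phi(\epsilon).
\]
The Cauchy--Schwarz inequality and \eqref{energy} give
\[
2(b-a)^2\Phi(\epsilon)^2\le\En(\psi(h))\le\tfrac12(b-a)\|f\|_1 ,
\]
which is \eqref{cheeger}. Now take $a=\inf\{t:\pi\{h\le t\}\ge\epsilon\}$ and $b=\sup\{t:\pi\{h\ge t\}\ge\epsilon\}$. Then $\pi\{h<a\}\le\epsilon$ and $\pi\{h>b\}\le\epsilon$, so
\begin{equation}\label{rho}
\rho(h)\le2\epsilon+\frac{\|f\|_1}{4\Phi(\epsilon)^2}.
\end{equation}

Given a reward $r$, put
\[
g_n=\sum_{j<n}\Big(1-\frac jn\Big)P^jr_c,\qquad e_n=\frac1n\sum_{j=1}^nP^jr_c .
\]
Then $g_n\in L^1(\pi)$ and $(I-P)g_n=r_c-e_n$, and $\|e_n\|_1\to0$ by the ergodic theorem. For $m>n$, the function $g_m-g_n$ is a combination of the $P^jr_c$ with non-negative coefficients. Replacing $r_c$ by $T_K(r_c)$ and letting $K\to\infty$ exhibits it as an a.e.\ limit of non-decreasing functions on $S$. Hence \eqref{rho} gives
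\[
\rho(g_m-g_n)\le2\epsilon+\frac{\|e_n-e_m\|_1}{4\Phi(\epsilon)^2}.
\]
As $\epsilon$ is arbitrary, $(g_n)$ is a Cauchy sequence for $\rho$. So there are constants $c_n$ for which $g_n-c_n$ converges in probability to some $g\in L^0$. Then $(g,r_c)\in\G$, which proves ii).

For \eqref{bound}, take the version of $g$ constructed in Theorem \ref{t:mono}, which is an a.e.\ limit of non-decreasing functions. The states $x$ and $y$ lie in $D$ by part d) of that theorem. Apply \eqref{cheeger} with $a=g(x)$ and $b=g(y)$.

Clearly ii) implies iii). Finally, assume iii), and suppose that A1 fails. Then there are $\epsilon>0$ and upper sets $U_k$ with $\epsilon\le\pi(U_k)\le1-\epsilon$ and $q(U_k)\to0$. Choose non-decreasing functions $r_k:S\to[0,1]$ with $\|r_k-\one_{U_k}\|_1\to0$. In general we take $r_k=\one_{U_k}$. If $S\subseteq\R^d$, we take the continuous functions
\[
r_k(x)=\big(1-m_k\operatorname{dist}(x,F_k+\R_+^d)\big)^+,
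\]
where $F_k\subseteq U_k$ is compact, $\pi(U_k\setminus F_k)\to0$, and $m_k$ is sufficiently large. This choice works because $F_k+\R_+^d$ is closed and its intersection with $S$ lies between $F_k$ and $U_k$. With $f_k=r_k-\pi r_k$, we have $|f_k|\le1$ and
\begin{equation}\label{cov}
\liminf_{k\to\infty}\pi(f_k;U_k)\ge\epsilon(1-\epsilon)\ge\epsilon/2 .
\end{equation}

For $a\in\ell^1$, the function $\sum_ka_kr_k$ is a difference of two bounded rewards, which are continuous if the $r_k$ are. So $\sum_ka_kf_k$ has a proper solution $\Lambda a$, unique modulo constants. The map $\Lambda$ is linear, and its graph is closed because $\G$ is closed. A linear map with closed graph between complete metric vector spaces is continuous \citep[Theorem 2.15]{Rudin}. Applying continuity at $0$ to $K^{-1}$ times the unit vectors, we find $K<\infty$ and proper solutions $h_k$ for $f_k$ such that $\pi\{|h_k|>K\}\le\epsilon/8$ for all $k$. Put $v_k=T_K(h_k)$. By \eqref{trunc} and stationarity,
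\begin{align*}
\pi(f_k;U_k)&\le\frac\epsilon4+\pi\big((I-P)v_k;U_k\big)\\
&=\frac\epsilon4+E_\pi v_k(X_1)\big[\one_{U_k}(X_1)-\one_{U_k}(X_0)\big]\le\frac\epsilon4+2Kq(U_k).
\end{align*}
This contradicts \eqref{cov}.
\end{proof}

We next show that very little mixing is needed for A1. The condition below is a non-uniform version of the order-theoretic mixing condition of \citet{KS24}.

\begin{proposition}\label{p:mix}
Suppose that $(\pi\times\pi)(B)>0$, and that for each $(x,y)\in B$ there are $m,n\ge0$ with
\begin{equation}\label{mix}
\sup\{P^m(x,U)-P^n(y,U):\ U\text{ is an upper set}\}<1 .
\end{equation}
Then A1 holds.
\end{proposition}

\begin{proof}
If A1 fails, there are upper sets $U_k$ with $\sum_kq(U_k)<\infty$ and $\pi(U_k)\to p\in(0,1)$. Since $\|P^m\one_{U_k}-\one_{U_k}\|_1\le2mq(U_k)$, almost every $x$ satisfies
\begin{equation}\label{stuck}
P^m(x,U_k)-\one_{U_k}(x)\to0\quad\text{as }k\to\infty,\text{ for every }m\ge0 .
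\end{equation}
By \eqref{weak}, $\pi(A\cap U_k)\to p\,\pi(A)$ for every $A$. Hence
\[
(\pi\times\pi)\big(B'\cap(U_k\times U_k^c)\big)\to p(1-p)\,(\pi\times\pi)(B')
\]
for rectangles $B'$, and by approximation for all $B'$. Take $B'=B$. By Fatou's lemma, the pairs in $B$ that lie in $U_k\times U_k^c$ for infinitely many $k$ form a set of positive measure. Choose such a pair with both coordinates satisfying \eqref{stuck}. For this pair, the supremum in \eqref{mix} equals $1$ for all $m$ and $n$, a contradiction.
\end{proof}

\begin{theorem}\label{t:auto}
Let $X$ be stochastically monotone with ergodic stationary distribution $\pi$. In each of the following cases A1 holds, so that every reward has a proper solution with the properties in Theorem \ref{t:mono}.
\begin{enumerate}[label=\alph*)]
\item $(\pi\times\pi)\{(x,y):x\le y\}>0$. This is so if $S\subseteq\R$, if $\pi$ has an atom, or if $S\subseteq\R^d$ and $\pi$ is not singular with respect to Lebesgue measure.
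\item There are $m\ge1$, $\lambda>0$, a probability $\phi$, and a set $C$ with $\pi(C)>0$, such that $P^m(x,\cdot)\ge\lambda\phi(\cdot)$ for $x\in C$.
\item There are $m\ge1$, $z\in S$, and a set $C$ with $\pi(C)>0$, such that $P_x(X_m\le z)>0$ and $P_x(X_m\ge z)>0$ for $x\in C$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case a), use Proposition \ref{p:mix} with $B=\{(x,y):x\le y\}$ and $m=n=0$. The first two instances of a) are immediate. In the third, the support of $\pi$ in $\R^d$ has positive Lebesgue measure. By Fubini's theorem it contains two points $x$ and $x+t(1,\dots,1)$ with $t>0$. Small balls around these points have positive mass, and every point of the first ball lies below every point of the second.

In cases b) and c), take $B=C\times C$ and $n=m$. In case b), the supremum in \eqref{mix} is at most $1-\lambda$. In case c), an upper set $U$ satisfies $P^m(y,U)\ge P_y(X_m\ge z)$ if $z\in U$, and $P^m(x,U)\le1-P_x(X_m\le z)$ if $z\notin U$.
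\end{proof}

Case b) includes all positive Harris recurrent monotone chains, wherever the small set lies. Case c) is a local form of the splitting condition. On the line, where no such condition is needed, we can describe $D$ exactly.

\begin{theorem}\label{t:line}
Let $X$ be a stochastically monotone chain on $S\subseteq\R$ with ergodic stationary distribution $\pi$, and let $r$ be non-decreasing and $\pi$-integrable. Let $H$ be the set of $x\in S$ with $\pi\{y:y\le x\}>0$ and $\pi\{y:y\ge x\}>0$, and fix $z\in H$. Let $D$ be the set of $x\in S_r$ at which
\begin{equation}\label{series}
g(x)=\sum_{j=0}^\infty\big[E_xr(X_j)-E_zr(X_j)\big]
\end{equation}
converges. Then:
\begin{enumerate}[label=\alph*)]
\item $D$ is absorbing, $H\subseteq D$, and $\pi(D)=1$;
\item $g$ is a non-decreasing proper solution on $D$, and \eqref{mart} is a $P_x$-martingale for each $x\in D$;
\item $D$ contains every absorbing set $A\subseteq S_r$ with $\pi(A)>0$ on which \eqref{poisson} has a non-decreasing solution, proper or not;
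\item if every $P^jr$ is continuous on $D$, then so is $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{t:auto}a), Theorem \ref{t:mono} applies, and the set that it supplies contains $H$. Every state is comparable with $z$. So parts b) and c) of Theorem \ref{t:mono} identify that set with the present $D$, and identify the solution with \eqref{series} up to a constant. This proves a) and b).

A set $A$ as in c) meets $D$, and $\Delta$ is finite on ordered pairs in $A$ by Proposition \ref{p:lower}. Theorem \ref{t:mono}c) then gives $A\subseteq D$.

For d), the terms of \eqref{series} are non-decreasing in $x$, and the series converges absolutely on $D$. It therefore converges uniformly on $[a,b]\cap D$ for all $a,b\in D$.
\end{proof}

The set $D$ can be smaller than $S$. For the deterministic chain $X_{n+1}=X_n/(1+X_n)$ on $[0,1]$ with $r(x)=x$, we have $\Delta(0,x)=\sum_jx/(1+jx)=\infty$ for $x>0$. There is then no non-decreasing solution on $[0,1]$.

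Under the hypotheses of the theorems of \citet{GI}, however, $D=S$, and \eqref{series} is their solution up to a constant. In their contractive case this is immediate, since they show that $\sum_j|E_xr_c(X_j)|<\infty$ for all $x$. In their other two cases, the chain regenerates with a law $\phi$ at a time $\tau$, and $\sum_{j<\tau}(1+|r(X_j)|)$ has finite mean under $P_\phi$ and under every $P_x$. Their solution is $\tilde g(x)=E_x\sum_{j<\tau}r_c(X_j)$, and we identify it by the standard vanishing discount argument. For $0<\alpha<1$, let $V_\alpha=\sum_j\alpha^jP^jr_c$. Regeneration gives
\[
V_\alpha(x)-\phi V_\alpha=E_x\sum_{j<\tau}\alpha^j\big[r_c(X_j)-(1-\alpha)\phi V_\alpha\big].
\]
Integrating against $\phi$ shows that $(1-\alpha)\phi V_\alpha\to\phi\tilde g/E_\phi\tau=\pi r_c=0$ as $\alpha\uparrow1$. Hence, for $x\le y$,
\[
\Delta(x,y)=\lim_{\alpha\uparrow1}\,[V_\alpha(y)-V_\alpha(x)]=\tilde g(y)-\tilde g(x)<\infty .
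\]

The next criterion for $D=S$ applies to any order. It is suited to queueing networks, in which the empty state is the least element.

\begin{proposition}
Suppose that $S$ has a least element $0$, and that for each $x\in S$ there is $m=m(x)\ge1$ with $P_0(X_m\ge x)>0$. Then A1 holds, and for every reward $r$ we have $D=S$ and
\[
0\le g(x)-g(0)\le\frac{m\,(\pi r-r(0))}{P_0(X_m\ge x)}\qquad\text{for all }x\in S .
\]
\end{proposition}

\begin{proof}
By monotonicity and stationarity, $\pi\{z:z\ge x\}\ge P_0(X_m\ge x)>0$ for every $x$. So Theorem \ref{t:auto}a) applies. Also $S_r=S$, because $r\ge r(0)$ and $P^nr^+(x)\,\pi\{z:z\ge x\}\le\pi r^+$. The function $s_n-s_n(0)$ is non-negative and non-decreasing, and $r(0)\le P^jr(0)\le\pi r$ for all $j$. Therefore
\begin{align*}
P_0(X_m\ge x)\,[s_n(x)-s_n(0)]&\le P^ms_n(0)-s_n(0)\\
&=\sum_{j<m}\big[P^{n+j}r(0)-P^jr(0)\big]\le m\,(\pi r-r(0)).
\end{align*}
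So $\Delta(0,x)$ obeys the stated bound. Since $D$ is non-empty, Theorem \ref{t:mono}c) gives first $0\in D$ and then $D=S$. Theorem \ref{t:mono}b) completes the proof.
\end{proof}

We close with two examples. The first shows that A1 is strictly weaker than the hypothesis of Proposition \ref{p:mix}, so Theorem \ref{t:exist} reaches beyond minorization and splitting. Let $S=\{0,1\}^{\mathbb N}$ with the coordinatewise order. At each step, replace each coordinate independently, with probability $1/2$, by a fair bit. This chain is stochastically monotone, and the fair product measure $\pi$ is stationary. The non-constant Walsh functions are eigenfunctions of $P$ with eigenvalues at most $1/2$. Hence $q(U)\ge\frac12\pi(U)(1-\pi(U))$ for every $U$, so $\pi$ is ergodic and A1 holds.

On the other hand, for almost every pair $(x,y)$ the set $J=\{i:x_i=1,\ y_i=0\}$ is infinite. Let $U$ be the upper set of sequences whose lower density of ones along $J$ exceeds $1/2$. The strong law of large numbers gives $P^m(x,U)=1$ and $P^n(y,U)=0$ for all $m$ and $n$. So \eqref{mix} fails for almost every pair.

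The second example shows that A1 is not automatic in two dimensions.

\begin{proposition}\label{p:square}
Let $S=[0,1]^2$ and $X_{n+1}=\frac12\big(X_n+(\xi_{n+1},1-\xi_{n+1})\big)$, where the $\xi_n$ are independent fair bits. This chain is stochastically monotone and contractive, and it has a unique stationary distribution. There is nevertheless a continuous non-decreasing reward for which \eqref{poisson} has no proper solution, and no non-decreasing solution on $S$.
\end{proposition}

\begin{proof}
Both maps preserve the order and halve distances. The unique stationary distribution is the law of $(t,1-t)$ with $t$ uniform on $[0,1]$. A transition shifts the binary digits of $t$ to the right and inserts $\xi_{n+1}$ in front.

Let $U_k$ consist of all points with $x_1+x_2>1$, together with those points $(t,1-t)$ for which a majority of the first $2k+1$ binary digits of $t$ are ones. Then $U_k$ is an upper set and $\pi(U_k)=1/2$. Under $P_\pi$, the chain can leave $U_k$ only when exactly $k$ of the first $2k$ digits are ones. So $q(U_k)\le\binom{2k}{k}4^{-k}\to0$, and A1 fails.

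By Theorem \ref{t:exist}, some continuous reward has no proper solution. A non-decreasing solution on $S$ would lie between its values at $(0,0)$ and $(1,1)$, and would therefore be proper.
\end{proof}

\end{document}
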